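# A decision-theoretic generalization of boosting and an application to regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

AdaBoost communicates with its weak learner only by reweighting examples. In the first part of this paper we determine what reweighting can achieve for an arbitrary finite decision problem and an arbitrary family of linear guarantees on the weak learner. The number of calls required is governed by the value of an explicit experimental-design game, and a second such game gives the exact optimal error exponent. AdaBoost's exponent is the simplest special case. In the second part we treat least-squares regression with labels in $[0,1]^n$, assuming only that the weak learner explains a fraction $\gamma$ of the variance. For fixed $n$, squared error $\epsilon$ takes $\Theta(\gamma^{-(n+1)/2}\epsilon^{-n/2})$ calls. For real labels an adaptive algorithm attains this bound without knowing $\gamma$. We also determine, up to logarithmic factors, the gap between the sample complexities of weak and strong regression. Weak learnability implies a nearly $1/N$ learning rate if and only if $n\le2$.

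## 1 Introduction

An estate agent retains an appraiser of modest talent. Given any stack of past sales, the appraiser produces a pricing rule that does slightly better on that stack than quoting its average price. He will not work with altered prices, and he will not be scored by any measure but his usual one. The agent can only choose which sales go into each stack. Can she assemble an accurate pricing rule, and how many consultations will it take?

For two-valued outcomes, the AdaBoost algorithm of Freund and Schapire [9] drives the error down exponentially fast. Their paper develops on-line learning for every bounded loss, but its theory of boosting is less general. AdaBoost.M1 needs accuracy above $1/2$, however many classes there are. AdaBoost.M2 and AdaBoost.R give the weak learner a new loss function on every round. For regression, the authors point out both that ordinary squared error does not suffice for their method and that no trivial predictor reaches its threshold. Here we ask what can be done, for any loss, if the weak learner is left as it is.

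Our model is the following. A *decision problem* consists of decisions $\Delta$, labels $Y$ and a loss $\lambda(z,y)$. Examples $(x,y)$ have a distribution $P$, which may be the empirical distribution of a training set. On round $t$ the booster chooses a *reweighting* $D_t$, meaning any distribution with a density with respect to $P$. It receives a hypothesis $h_t:X\to\Delta$ from **WeakLearn**. The weak learner keeps a known set $\mathcal C$ of *promises*, each a function $c:\Delta\times Y\to\mathbb R$:

$$\mathrm E_{D_t}\,c(h_t(x),y)\le0\qquad\text{for all }c\in\mathcal C.\tag{1}$$

For instance, $c(z,y)=[\![z\ne y]\!]-(1/2-\gamma)$ is the classical assumption, where $[\![\cdot]\!]$ denotes an indicator. Cost-sensitive and multi-objective guarantees also have this form, as does beating every constant prediction.

The booster may use $P$ freely and may randomize. Its final hypothesis $h_f(x)$ is any function, possibly randomized, of $h_1(x),\dots,h_T(x)$. Let $\mathrm{err}_T$ be the infimum over boosters of the worst expected loss, taken over all $P$ and all weak learners obeying (1).

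In Section 2 we associate with every finite problem with $k$ labels, and every loss level $v$, the value $J(v)$ of a one-round game. We prove that

$$v-\sqrt{TJ(v)}\;\le\;\mathrm{err}_T\;\le\;v+(k+1)e^{-TJ(v)/8}.$$

Thus $1/J(v)$ is the time scale on which boosting reaches level $v$. We also compute $\lim-\frac1T\ln\mathrm{err}_T$ exactly. Section 3 gives examples.

The closest earlier work is that of Bressan et al. [1, 2]. They study which cost-sensitive and multi-objective guarantees can be boosted, and they give upper bounds on the number of calls. Our concern is the optimal number. Freund [8] solved the classical binary case, and we use his idea of a weak learner that errs independently. Schapire's drifting games [20] and the multi-class theory of Mukherjee and Schapire [18] also give optimal strategies, but there the booster may assign a separate cost vector to every example. The max–min form of our answers parallels Chernoff's theory of experimental design [3].

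### Regression

Let us return to the appraiser. For labels in $[0,1]^n$, write $\sigma^2(D)=\mathrm E_D\|y-\mathrm E_Dy\|^2$. We call a learner *$\gamma$-weak* if it always returns a hypothesis with

$$\mathrm E_D\|h(x)-y\|^2\le(1-\gamma)\,\sigma^2(D).\tag{2}$$

In statistical terms, its $R^2$ is at least $\gamma$. The constant predictor achieves $\gamma=0$.

In Section 4 we give an adaptive algorithm for $n=1$ whose squared error is $O\big((1+\sum_t\gamma_t)^{-2}\big)$, where $\gamma_t$ is the $R^2$ of the $t$th hypothesis. In Section 5 we show that, for every fixed $n$, the optimal number of calls for error $\epsilon$ is

$$\Theta\big(\gamma^{-(n+1)/2}\epsilon^{-n/2}\big).$$

In particular, no reweighting method, such as Drucker's [6], can guarantee exponential convergence under (2). We then show that if weak learning takes $m$ examples, strong learning takes

$$\tilde\Theta\big(m\,\gamma^{-(n+1)/2}\epsilon^{-\max(1,n/2)}\big)$$

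examples in the worst case. The lower bound here applies to all learning algorithms, whether or not they use boosting.

Earlier regression boosters make different demands. Gradient methods [7, 10] need a learner that succeeds on relabeled data. Median methods [12, 15, 19] need hypotheses that are already accurate on most of the weight. Nearest to us are Kalai [14] and Globus-Harris et al. [11], who boost a learner that beats constants by calling it on level sets of the current predictor. They prove polynomial upper bounds under related assumptions, and we borrow their grouping of examples in Section 5.1. Their assumptions allow label noise. Ours, like AdaBoost's, implies that the loss can be driven to zero.

## 2 The boosting algorithm and its analysis

In this section $\Delta$ and $Y$ are finite, $k=|Y|$, and $\lambda\in[0,1]$. We take $\mathcal C$ to be compact and convex; convexity costs nothing, since (1) is linear in $c$. We assume that each label $y$ has a *correct* decision $z_y$, for which $\lambda(z_y,y)=0$ and

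$$c(z_y,y)=\min_zc(z,y)<0\qquad\text{for all }c\in\mathcal C.$$

Put $\xi_c(z,y)=c(z,y)/|c(z_y,y)|$. Then $\xi_c(z_y,y)=-1$, and by compactness $-1\le\xi_c\le\Xi$ for some constant $\Xi\ge0$.

The algorithm is shown in Figure 1. For each instance and each candidate label, it wagers that the weak learner will appear to break a promise. Wagers against the true label cannot win on average, so labels against which much has been won are discarded.

---

**Algorithm Wager**

**Input:** distribution $P$, number of rounds $T$, threshold $\Lambda$

**Initialize** $W_0(x,y)=1$ for all $x$ and all $y\in Y$.

**Do for** $t=1,\dots,T$

1. Choose $c_t\in\mathcal C$ and rates $\alpha_t(x,y)\in[0,1)$ that depend on $x$ only through $h_1(x),\dots,h_{t-1}(x)$.
2. Call **WeakLearn** on the reweighting with density proportional to $W_{t-1}(x,y)\alpha_t(x,y)/|c_t(z_y,y)|$, and receive $h_t$. If this expression vanishes almost surely, use $P$.
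3. Set $W_t(x,y)=W_{t-1}(x,y)\big(1+\alpha_t(x,y)\,\xi_{c_t}(h_t(x),y)\big)$.

**Output** on $x$ a randomized decision that minimizes the largest expected loss over the list $L(x)=\{y:W_T(x,y)<\Lambda\}$. If the list is empty, output any decision.

*Figure 1: The general boosting algorithm.*

---

### 2.1 Analysis

**Lemma 1** *For any choice of promises and rates, $\Pr_P[y\notin L(x)]\le1/\Lambda$.*

**Proof:** By Steps 2 and 3, $\mathrm E_P[W_t-W_{t-1}]$ is a nonnegative multiple of $\mathrm E_{D_t}c_t(h_t(x),y)$, which is at most zero. Hence $\mathrm E_PW_T\le1$, and Markov's inequality applies. ∎

We next measure how quickly wagers against a false label can win. Call a distribution $Q$ on $\Delta$ *allowed* for $(c,y)$ if $\mathrm E_{z\sim Q}\,c(z,y)\le0$. Write $\mathrm{BC}(R,Q)=\sum_z\sqrt{R(z)Q(z)}$ for the Bhattacharyya coefficient. For a distribution $R$ on $\Delta$, define

$$K_{c,y}(R)=\min_Q\mathrm{KL}(R\,\|\,Q),\qquad G_{c,y}(R)=\min_Q\big(1-\mathrm{BC}(R,Q)^2\big),$$

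where both minima are over allowed $Q$. The first identity below is due to Honda and Takemura [13]. We prove the two together.

**Lemma 2** *Writing $\xi=\xi_c(\cdot,y)$, we have*

$$K_{c,y}(R)=\sup_{0\le\alpha<1}\mathrm E_R\ln(1+\alpha\xi),\qquad G_{c,y}(R)=\sup_{0\le\alpha<1}\Big(1-\mathrm E_R\frac1{1+\alpha\xi}\Big).$$

*Moreover, there are an allowed $Q$ and a function $g$, with $0<g\le1+\Xi$ and $Q\ge R/g$ on the support of $R$, such that $\mathrm E_R\ln g=K_{c,y}(R)$.*

**Proof:** If $Q$ is allowed and $g=1+\alpha\xi$ with $\alpha<1$, then $\mathrm E_Qg\le1$. Jensen's inequality gives $\mathrm{KL}(R\|Q)\ge\mathrm E_R\ln g$. The Cauchy–Schwarz inequality gives $\mathrm{BC}(R,Q)^2\le\mathrm E_R[1/g]$. This proves "$\ge$" in both identities.

For the converse, let $p=1$ for the first identity and $p=2$ for the second. The supremum equals the maximum over $[0,1]$. Let $\alpha^*$ attain it, and set $g=1+\alpha^*\xi$. The maximum is nonnegative, so $g>0$ on the support of $R$. First-order optimality says that $(\alpha-\alpha^*)\,\mathrm E_R[\xi/g^p]\le0$ for all $\alpha\in[0,1]$, that is,

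$$\mathrm E_R\big[(1+\alpha\xi)/g^p\big]\le A,\qquad\text{where }A=\mathrm E_R[g^{1-p}].$$

Taking $\alpha=0$ shows that $R/(Ag^p)$ has total mass at most one. Put the missing mass on $z_y$, where $1+\xi=0$, and call the result $Q$. Taking $\alpha=1$ shows that $\mathrm E_Q[1+\xi]\le1$, so $Q$ is allowed.

If $p=1$, then $A=1$ and $Q\ge R/g$, so $\mathrm{KL}(R\|Q)\le\mathrm E_R\ln g$. If $p=2$, then $\mathrm{BC}(R,Q)^2\ge A=\mathrm E_R[1/g]$. ∎

### 2.2 How many calls are needed

For a prior $\mu$ on $Y$, let $V(\mu)=\min_z\mathrm E_\mu\lambda(z,y)$ be its Bayes risk, and let

$$I(c,\mu)=\min_R\sum_y\mu(y)\,G_{c,y}(R).$$

This number lies in $[0,1]$ and is concave in $\mu$. It measures how much a weak learner must reveal about a label drawn from $\mu$ in order to keep promise $c$. For a polytope $\mathcal M$ of priors, define

$$J(\mathcal M)=\sup_\pi\,\min_{\mu\in\mathcal M}\,\sum_c\pi(c)\,I(c,\mu).$$

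Here and below, $\pi$ ranges over finitely supported distributions on $\mathcal C$. By concavity, the minimum is attained at a vertex of $\mathcal M$.

**Theorem 3**

*(a) Let $0<v\le\max_\mu V(\mu)$, let $\mathcal M=\{\mu:V(\mu)\ge v\}$, and let $J=J(v)=J(\mathcal M)$. Then for all $T$,*

$$v-\sqrt{TJ}\;\le\;\mathrm{err}_T\;\le\;v+(k+1)e^{-TJ/8}.$$

*(b) Suppose that $Y\subseteq\Delta$ and that $\lambda$ is the $p$th power of a metric, with $p\ge1$. Let $0<r\le\operatorname{diam}Y$. Let $\mathcal M$ be the convex hull of the uniform priors on pairs of labels at distance at least $r$, and let $J=J(\mathcal M)$. Then for all $T$,*

$$(r/2)^p\big(1-2\sqrt{TJ}\big)\;\le\;\mathrm{err}_T\;\le\;r^p+(k+1)e^{-TJ/8}.$$

By part (a), loss $v+\delta$ is reached in $O(\ln(k/\delta)/J)$ calls, while loss $v-\delta$ requires at least $\delta^2/J$. In particular, $\lim_T\mathrm{err}_T$ is the supremum of the levels with $J(v)=0$, or zero if there are none. For the losses in part (b), the bounds on the number of calls differ only by a logarithm, once a constant factor in the loss is allowed.

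**Proof:** The lower bounds are proved in the appendix. For the upper bounds, fix any $\pi$ and let $J'=\min_{\mu\in\mathcal M}\sum_c\pi(c)I(c,\mu)$. It suffices to prove them with $J'$ in place of $J$. Draw $c_1,\dots,c_T$ independently from $\pi$, and set $\Lambda=e^{TJ'/4}/k$.

Fix an instance $x$ and omit it from the notation. Let $\mu_t$ attain the minimum in

$$\Phi_t=\min_{\mu\in\mathcal M}\sum_y\mu(y)\ln\big(k\,\mu(y)\,W_t(y)\big).$$

Note that $\Phi_0\ge0$. On round $t$, put $I_t=I(c_t,\mu_{t-1})$ and choose rates such that

$$\sum_y\frac{\mu_{t-1}(y)}{1+\alpha_t(y)\,\xi_{c_t}(z,y)}\le1-\frac{I_t}2\qquad\text{for every }z\in\Delta.\tag{3}$$

To see that such rates exist, average the left side over $z\sim R$. The result is continuous, convex in the rates and linear in $R$, and $R$ ranges over a compact simplex. Sion's minimax theorem [21] therefore lets us exchange the infimum over rates with the maximum over $R$. By Lemma 2 the common value is $1-I_t$. This gives (3) when $I_t>0$. When $I_t=0$, take all rates to be zero.

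The prior $\mu_{t-1}$ is a relative-entropy projection onto a convex set. So the Pythagorean inequality [5] gives, for all $\mu\in\mathcal M$,

$$\sum_y\mu(y)\ln\big(k\mu(y)W_{t-1}(y)\big)\ge\Phi_{t-1}+\mathrm{KL}(\mu\|\mu_{t-1}).$$

Let $g=W_t/W_{t-1}$ and add $\mathrm E_\mu\ln g$ to both sides. Jensen's inequality and (3) yield

$$\Phi_t\ge\Phi_{t-1}-\ln\sum_y\frac{\mu_{t-1}(y)}{g(y)}\ge\Phi_{t-1}+\frac{I_t}2.$$

With $S=\sum_tI_t$, it follows that $\mathrm E_\mu\ln W_T\ge S/2-\ln k$ for every $\mu\in\mathcal M$. Hence, if $S\ge TJ'/2$, no member of $\mathcal M$ is supported on $L(x)$.

In case (a), this means that every prior on $L(x)$ has Bayes risk below $v$. By von Neumann's minimax theorem, the output then has expected loss below $v$ on every label of $L(x)$. In case (b), it means that $L(x)$ has diameter below $r$, so the output has loss below $r^p$ on every label of $L(x)$.

Given the past, $I_t\in[0,1]$ has mean at least $J'$. Therefore $\mathrm Ee^{-S}\le e^{-(1-1/e)TJ'}$, which implies $\Pr[S<TJ'/2]\le e^{-TJ'/8}$. By Lemma 1, the true label is missing from $L(x)$ with probability at most $ke^{-TJ'/4}$. Adding these two probabilities proves the upper bounds. ∎

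### 2.3 The exact error exponent

Call $L\subseteq Y$ a *conflict* if no decision has zero loss on all of $L$. We assume that a conflict exists, since otherwise there is nothing to learn.

**Theorem 4** *With $L$ ranging over conflicts and each $R_c$ over distributions on $\Delta$,*

$$\lim_{T\to\infty}-\frac1T\ln\mathrm{err}_T\;=\;E^*\;:=\;\sup_\pi\,\min_L\,\inf_{(R_c)}\,\max_{y\in L}\,\sum_c\pi(c)\,K_{c,y}(R_c).$$

**Proof:** The appendix shows that no booster has an exponent above $E^*$. For the other direction, fix $\pi$. Let $s$ be the size of its support and $E'$ its value in the formula. Use promise $c$ on $T_c=\lfloor\pi(c)T\rfloor$ rounds, taking $T$ large enough that each $T_c\ge1$.

We choose the rates by Cover's universal portfolio rule [4]. Fix $(x,y)$. Let $U_c(\alpha)$ be the product of $1+\alpha\xi_c(h_t(x),y)$ over the rounds so far that used $c$. On the next such round, use the rate $\int_0^1\alpha U_c\,d\alpha\big/\int_0^1U_c\,d\alpha$. The updates telescope, so the final weight is $W=\prod_c\int_0^1U_c\,d\alpha$.

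Since $1+\alpha\xi=(1-\alpha)+\alpha(1+\xi)$, the final polynomial $U_c$ is a nonnegative combination of the functions $\binom{T_c}j\alpha^j(1-\alpha)^{T_c-j}$. Each of these is at most one and has integral $1/(T_c+1)$. Hence $\int U_c\ge\max U_c/(T+1)$.

Let $\hat R_c$ be the empirical distribution of the values $h_t(x)$ on the rounds that used $c$. By Lemma 2, and because $K_{c,y}\le\ln(1+\Xi)$,

$$W(x,y)\ge\frac{\exp\big(T\sum_c\pi(c)K_{c,y}(\hat R_c)\big)}{\big((T+1)(1+\Xi)\big)^s}.$$

Set $\Lambda=e^{TE'}/((T+1)(1+\Xi))^s$. By the definition of $E'$, every conflict contains a label of weight at least $\Lambda$. So $L(x)$ is never a conflict, and the loss is zero whenever $y\in L(x)$. Lemma 1 now gives $\mathrm{err}_T\le1/\Lambda$. ∎

## 3 Applications

**Example 1.** Take $\Delta=Y$, the 0–1 loss, and the single promise that the error is at most $1/2-\gamma$. The conflicts are the sets with at least two labels. Any $R$ gives probability at most $1/2$ to some label of a conflict, whereas a distribution allowed for that label gives it at least $1/2+\gamma$. The extreme case is $R$ uniform on a pair, so

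$$E^*=\mathrm{KL}(1/2\,\|\,1/2-\gamma).$$

This is the exponent of AdaBoost and AdaBoost.M1. If $\gamma=0$, the same $R$ is allowed for both labels. Then $J(1/2)=0$, which is the obstruction described in [9, Section 5].

**Example 2.** Keep the 0–1 loss, but suppose that the weak learner only beats the most frequent class. Specifically, let $\gamma\le1/4$, and let $\mathcal C$ be the convex hull of the promises

$$c_\theta(z,y)=[\![z\ne y]\!]-(1-\gamma)[\![\theta\ne y]\!]-\gamma/10,\qquad\theta\in Y.$$

For the mixture with coefficients $q$, a distribution $Q$ is allowed for $y$ exactly when $Q(y)\ge(1-\gamma)q(y)+0.9\gamma$. Let $\mu$ be uniform on a pair $\{a,b\}$.

We always have $I\le\gamma$, by taking $R=q$ and $Q_y=(1-\gamma)q+\gamma\delta_y$, where $\delta_y$ is the point mass at $y$. If $q(a)+q(b)\le1/2$, one distribution is allowed for both labels, and $I=0$. Every other pair contains one of the at most three labels with $q>1/4$. Averaging over pairs gives $J\le6\gamma/k$.

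Conversely, for the promise $c_a$, allowed distributions satisfy $Q_a(b)\le0.1\gamma$ and $Q_b(b)\ge0.9\gamma$. Thus $\|\sqrt{Q_a}-\sqrt{Q_b}\|^2\ge0.4\gamma$. Since $\|\sqrt R-\sqrt Q\|^2\le2(1-\mathrm{BC}(R,Q)^2)$, the triangle inequality gives $I\ge\gamma/20$. Choosing $\theta$ uniformly gives $J\ge\gamma/(10k)$.

Now apply Theorem 3(b), with $r=1$ for the lower bound and $r\to0$ for the upper bound. Error $\epsilon<1/4$ requires $\Omega(k/\gamma)$ calls, and $O((k/\gamma)\ln(k/\epsilon))$ calls suffice. So under this guarantee, reweighting cannot match the logarithmic dependence on $k$ that AdaBoost.M2 obtains from pseudo-loss.

## 4 Boosting for regression

From now on $Y=[0,1]^n$, $\Delta=\mathbb R^n$ and $\lambda(z,y)=\|z-y\|^2$. Constants in asymptotic notation depend only on $n$, possibly exponentially. We have not tried to optimize them.

Condition (2) amounts to one promise for each point $\theta$:

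$$\mathrm E_D\|h(x)-y\|^2\le(1-\gamma)\,\mathrm E_D\|\theta-y\|^2.\tag{4}$$

Such a promise helps to distinguish two labels only if $\theta$ lies near the segment joining them, as Lemma 9 will make precise. We therefore spread the points $\theta$ over all locations and scales. A direct construction lets us handle a continuum of labels and avoid the logarithm in Theorem 3.

### 4.1 A reduction to comparisons

Let $r_j=\frac13(\frac45)^j$ for $j\ge0$. A *test* of level $j$ is a triple $\tau=(j,a,i)$, with center $a\in r_j\mathbb Z^n$ and coordinate $i\le n$. Its radius is $r_\tau=r_j$, and its *scope* is

$$S_\tau=\{y\in Y:\ \|y-a\|_\infty\le3r_j,\ \ |y_i-a_i|\ge r_j\}.$$

At level $j$, at most $n(4/r_j)^n$ tests have nonempty scope. Each label lies in at least one and at most $n7^n$ of these scopes.

Each test has a real-valued *vote* $F_\tau(x)$, initially zero. The test *errs* on $(x,y)$ if $y\in S_\tau$ and $(y_i-a_i)F_\tau(x)\le0$.

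The votes define $h_f(x)$ by a search starting at $a^0=0$. From $a^j$, move each coordinate $i$ by $+r_j$ if $F_{(j,a^j,i)}(x)\ge0$, and by $-r_j$ otherwise. Round to a nearest point $a^{j+1}$ of $r_{j+1}\mathbb Z^n$. Let $h_f(x)=\lim_ja^j$.

**Lemma 5** *For every depth $\ell\le\infty$, with $r_\infty=0$,*

$$\mathrm E_P\|h_f(x)-y\|^2\le100n\Big(r_\ell^2+\sum_{\tau\text{ of level}<\ell}r_\tau^2\Pr_P[\tau\text{ errs}]\Big).$$

*The same bound holds if the search is stopped at $a^\ell$.*

**Proof:** Initially $\|y-a^0\|_\infty\le3r_0$. Suppose that $\|y-a^j\|_\infty\le3r_j$ and that none of the tests consulted at level $j$ errs. The move brings each coordinate within $2r_j$ of $y$, and rounding adds at most $0.4r_j$. So $\|y-a^{j+1}\|_\infty\le3r_{j+1}$.

Whatever the votes are, each coordinate moves by at most $1.4\sum_{l\ge j}r_l=7r_j$ from level $j$ onward. Thus, if no consulted test errs before level $j$, the squared error is at most $100nr_j^2$. Apply this with $j$ the smaller of $\ell$ and the level of the first error. ∎

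For a test of radius $r$, put $\rho=6\sqrt n\,r$ and $\eta=1/(18\rho^2)=1/(648nr^2)$. Given a vector $u$, its *trimmed* value $\bar u$ is $u$ if $\|u\|\le2\rho$, and $0$ otherwise.

**Lemma 6** *If $\|v\|\le\rho$, then for all $u$,*

$$\exp\Big(\eta\big(\tfrac12\|\bar u\|^2-2\bar u\cdot v\big)\Big)\le1+\eta\big(\|u-v\|^2-\|v\|^2\big).$$

**Proof:** If $\|u\|>2\rho$, the left side is $1$ and $\|u-v\|\ge\|v\|$. Otherwise let $A=\frac12\|u\|^2-2u\cdot v$. Then $|A|\le3\rho\|u\|$, so $|\eta A|\le1/3$ and $\eta^2A^2\le\eta\|u\|^2/2$. Now use $e^s\le1+s+s^2$ for $|s|\le1$. ∎

### 4.2 An adaptive algorithm for real labels

For $n=1$, the algorithm of Figure 2 keeps a set of exponential weights for each test. It always works on the test that contributes most to the error bound. The weak learner sees the original labels and is scored by ordinary squared error.

---

**Algorithm ScaleBoost**

**Input:** distribution $P$ with labels in $[0,1]$, number of rounds $T$

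**Initialize** all votes to zero. For a test $\tau$ with center $a$, write

$$w_\tau(x,y)=[\![y\in S_\tau]\!]\,e^{-2\eta_\tau(y-a)F_\tau(x)},\qquad Z_\tau=r_\tau^2\,\mathrm E_Pw_\tau.$$

**Do for** $t=1,\dots,T$

1. Select a test $\tau$ with the largest $Z_\tau$.
2. Call **WeakLearn** on the reweighting $D_t$ with density proportional to $w_\tau$, and receive $h_t$. If the constant $\mathrm E_{D_t}y$ has smaller squared error, use it as $h_t$ instead.
3. Add the trimmed value of $h_t(x)-a$ to $F_\tau(x)$.

**Output** the hypothesis $h_f$ of Section 4.1.

*Figure 2: The adaptive regression algorithm.*

---

Let $\gamma_t=1-\mathrm E_{D_t}(h_t(x)-y)^2/\sigma^2(D_t)$, with $\gamma_t=1$ if $\sigma(D_t)=0$. Thus $\gamma_t\in[0,1]$.

**Theorem 7** *There is an absolute constant $C$ such that, for every $P$ and every sequence of weak hypotheses,* **ScaleBoost** *satisfies*

$$\mathrm E_P(h_f(x)-y)^2\le\frac C{\big(1+\sum_{t=1}^T\gamma_t\big)^2}.$$

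**Proof:** Apply Lemma 6 with $u=h_t(x)-a$ and $v=y-a$. Since $\mathrm E_{D_t}(a-y)^2$ is at least both $\sigma^2(D_t)$ and $r_\tau^2$, round $t$ multiplies the selected $Z_\tau$ by at most

$$1-\eta_\tau\gamma_t\,\mathrm E_{D_t}(a-y)^2\le e^{-\gamma_t/648}.\tag{5}$$

So no $Z_\tau$ ever increases. A level of radius $r$ has at most $4/r$ tests with nonempty scope, and their initial values $Z_\tau^0$ sum to at most $7r^2$. In particular, the maximum in Step 1 exists. It is positive because some level is untouched.

Let $\omega\in(0,1)$ be the largest $Z_\tau$ at the end of the run. A test that was ever selected had $Z_\tau\ge\omega$ just before its last selection. Hence $q_\tau=Z_\tau^0/\omega\ge1$. By (5), the values $\gamma_t$ on the rounds that selected $\tau$ sum to at most

$$1+648\ln q_\tau=O(q_\tau^{1/4}).$$

Consider the sum of $q_\tau^{1/4}$ over the selected tests of radius $r$. By Hölder's inequality it is at most $(4/r)^{3/4}(7r^2/\omega)^{1/4}=O((r\omega)^{-1/4})$. Since $q_\tau\ge1$, it is also at most $7r^2/\omega$. Use the first bound for $r\ge\omega^{1/3}$ and the second for smaller $r$. Both series are geometric, and so

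$$1+\sum_t\gamma_t=O(\omega^{-1/3}).$$

Finally, $w_\tau\ge1$ wherever $\tau$ errs. By Lemma 5 with $\ell=\infty$, the squared error is at most

$$100\sum_\tau Z_\tau\le100\sum_j\min\{4\omega/r_j,\ 7r_j^2\}=O(\omega^{2/3}).$$

The last two displays prove the theorem. ∎

Stopping the search after $O(\log T)$ levels changes only the constant $C$.

As an illustration, let $y=\phi(s)$, where $s$ is a bounded linear function of $x$ and $\phi$ has slopes in $[\gamma,1]$. Under any distribution, comparing two independent examples shows that $\mathrm{Cov}(s,y)$ is at least both $\mathrm{Var}(y)$ and $\gamma\,\mathrm{Var}(s)$. So linear least squares is $\gamma$-weak, and **ScaleBoost** reduces its error to $O((\gamma T)^{-2})$. Repeatedly fitting residuals with the same learner makes no progress after the first fit.

## 5 Vector labels and optimality

### 5.1 Training a test

When $n\ge2$, the weak learner can satisfy (2) by predicting coordinates that are irrelevant to the test. To prevent this, we track those coordinates separately for each instance by projected gradient descent [22], and we group instances whose estimates are close.

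**Lemma 8** *Given a $\gamma$-weak learner, a test $\tau$ and an integer $q\ge1$, we can construct a vote, using $O(q\gamma^{-(n-1)/2})$ calls, for which*

$$\Pr_P[\tau\text{ errs}]\le2\Pr_P[y\in S_\tau]\;e^{-\gamma q/(1296n)}.$$

**Proof:** Let $\tau$ have center $a$, coordinate $i$ and radius $r$. Consider the $(n-1)$-dimensional box

$$B=\{z:\ z_i=a_i,\ \|z-a\|_\infty\le3r\}.$$

Choose a set $\Theta\subseteq B$ of $O(\gamma^{-(n-1)/2})$ points that comes within $\delta=r\sqrt{\gamma/8}$ of every point of $B$. For $y\in S_\tau$, let $y'\in B$ be $y$ with its $i$th coordinate replaced by $a_i$.

Each instance holds a point $p(x)\in B$, initially $a$, and a vote $F(x)$, initially zero. Define

$$\Psi=\|p(x)-y'\|^2-2(y_i-a_i)F(x),\qquad w=[\![y\in S_\tau]\!]\,e^{4\eta\Psi}.$$

Initially $4\eta\Psi\le1/18$ on the scope, so $\mathrm E_Pw\le2\Pr[y\in S_\tau]$. Wherever the test errs, $w\ge1$.

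Perform $q$ sweeps. In a sweep, first group the instances by the point $\theta\in\Theta$ nearest to $p(x)$. For each group, call the weak learner with density proportional to $w$ restricted to that group, obtaining $h$. If the group has zero weight, take $h\equiv\theta$. For $x$ in the group, let $u=h(x)-\theta$. Add $\bar u_i/4$ to $F(x)$, and replace $p(x)$ by the projection of $p(x)+\bar u/4$ onto $B$.

This projection resets coordinate $i$ to $a_i$ and moves no other coordinate away from $y'$. Hence, for $y\in S_\tau$, the increase in $4\Psi$ is at most

$$-2\bar u\cdot(y-p)+\tfrac14\|\bar u\|^2\;\le\;-2\bar u\cdot(y-\theta)+\tfrac12\|\bar u\|^2+4\delta^2.$$

Here we used $\|p-\theta\|\le\delta$ and $2\delta\|\bar u\|\le\frac14\|\bar u\|^2+4\delta^2$.

On the scope, $r\le\|y-\theta\|\le\rho$. By Lemma 6 and (4), the sweep multiplies the total weight of each group by at most

$$e^{4\eta\delta^2}(1-\eta\gamma r^2)\le e^{-\eta\gamma r^2/2}=e^{-\gamma/(1296n)}.$$

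Applying this $q$ times proves the lemma. ∎

### 5.2 The optimal number of calls

Both of our lower bounds for regression rest on the following fact.

**Lemma 9** *Let $0<r\le1$ and $0<\gamma\le1/2$. There are $M=\Omega(r^{-n}\gamma^{-(n-1)/2})$ segments of length $r$ in $Y$ with the following property. For every $\theta\in\mathbb R^n$, and for every segment with at most one exception, the point $\theta'$ of the segment nearest to $\theta$ satisfies*

$$\|\theta'-y\|^2\le(1-\gamma)\|\theta-y\|^2\qquad\text{at both endpoints }y.$$

**Proof:** Let $\delta=r\sqrt{2\gamma}\le r$. Take the segments in $Y$ parallel to the first axis whose first coordinate starts at a multiple of $4r$ and whose other coordinates are multiples of $3\delta$. There are at least $(5r)^{-1}(3\delta)^{-(n-1)}$ of them, at mutual distance at least $3\delta$. So at most one is within $\delta$ of $\theta$. For any other,

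$$\|\theta-y\|^2\ge\delta^2+\|\theta'-y\|^2\ge(1+2\gamma)\|\theta'-y\|^2,$$

and $(1+2\gamma)(1-\gamma)\ge1$. ∎

We also need to turn random predictions into deterministic hypotheses.

**Lemma 10** *Let $x=(s,y,u)$, where under $P$ the pair $(s,y)$ takes finitely many values and $u$ is independent and uniform on $[0,1]$. Let $h_1,\dots,h_{t-1}$ have finite ranges, let $D$ be a reweighting, and let $Q_{s,y}$ be finitely supported distributions on $\Delta$. Then there is a hypothesis $h_t$ whose conditional law given $(s,y,h_1,\dots,h_{t-1})$ is $Q_{s,y}$ under both $P$ and $D$.*

**Proof:** Lyapunov's theorem [17] states that a finite nonatomic measure with values in $\mathbb R^2$ has convex range. Applying it repeatedly to $(P,D)$, we split each cell of $(s,y,h_1,\dots,h_{t-1})$ into pieces with the proportions $Q_{s,y}(z)$ under both measures. Set $h_t=z$ on the corresponding piece. ∎

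**Theorem 11** *Let $0<\gamma\le1/2$ and $0<\epsilon\le1/16$. The number of calls to a $\gamma$-weak learner that is necessary and sufficient to guarantee expected squared error $\epsilon$ is $\Theta(\gamma^{-(n+1)/2}\epsilon^{-n/2})$.*

**Proof:** For sufficiency, train each test of level $j<\ell$ with nonempty scope by Lemma 8, taking $q=\lceil1296n(\ell-j)/\gamma\rceil$. By Lemma 5 the error is

$$O\Big(r_\ell^2+\sum_{j<\ell}r_j^2e^{-(\ell-j)}\Big)=O(r_\ell^2),$$

since $(5/4)^2<e$. The number of calls is

$$O\Big(\gamma^{-(n+1)/2}\sum_{j<\ell}(\ell-j)\,r_j^{-n}\Big)=O\big(\gamma^{-(n+1)/2}r_\ell^{-n}\big).$$

Choose $\ell$ so that $r_\ell^2$ is a sufficiently small constant multiple of $\epsilon$.

For necessity, apply Lemma 9 with $r=4\sqrt\epsilon$. Let $s$ be a uniformly random segment, let $y$ be a uniformly random endpoint of it, and let $x=(s,y,u)$ as in Lemma 10. Given $D$, the weak learner computes $\theta=\mathrm E_Dy$ and uses Lemma 10 to realize the following predictions:

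- On each ordinary segment, it predicts $\theta'$.
- On the exceptional segment, it predicts $y$ with probability $\gamma$ and $\theta$ otherwise.

Its squared error under $D$ is at most $(1-\gamma)\mathrm E_D\|\theta-y\|^2$, so (2) holds.

Fix the booster's random choices. Let $T_s$ be the number of rounds on which segment $s$ is exceptional, so that $\sum_sT_s\le T$. Given $s$, the laws of $(h_1(x),\dots,h_T(x))$ under the two endpoints share mass at least $(1-\gamma)^{T_s}\ge1-\gamma T_s$. Every prediction has average squared distance at least $r^2/4$ from the two endpoints. Hence the error is at least

$$\frac{r^2}4\Big(1-\frac{\gamma T}M\Big).$$

This is at least $2\epsilon$ whenever $T\le M/(2\gamma)$. ∎

For $n=1$, this shows that **ScaleBoost** is optimal up to a constant factor, although it knows neither $\gamma$ nor $\epsilon$.

### 5.3 Generalization error

We now consider weak learners that see only a sample. Such a learner cannot be expected to explain variance that is carried by very rare examples, so we require less of it. Call $D$ *spread* if $\sigma(D)>0$ and its labels lie in a set of diameter at most $12\sqrt n\,\sigma(D)$.

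A *$(\gamma,m)$-weak learner* for a class $\mathcal F$ of functions $X\to Y$ is a map from $m$ examples to a hypothesis. It must satisfy (2), in expectation over $m$ independent examples from $D$, whenever $D$ is spread and labeled by a member of $\mathcal F$.

For a class $\mathcal F$, consider the least sample size with which some algorithm attains expected squared error $\epsilon$ for every target in $\mathcal F$ and every distribution on $X$. Let $N^*$ be the supremum of this size over all classes that have a $(\gamma,m)$-weak learner.

**Theorem 12** *Let $0<\gamma\le1/8$, $0<\epsilon\le1/16$ and $m\ge C_n/\gamma$, where $C_n$ is a sufficiently large constant. Then, up to factors polylogarithmic in $m/(\gamma\epsilon)$,*

$$N^*=\tilde\Theta\big(m\,\gamma^{-(n+1)/2}\,\epsilon^{-\max(1,n/2)}\big).$$

**Proof:** *Upper bound.* Draw $N$ examples. Using their empirical distribution, train each test of level below $\ell$ with nonempty scope by Lemma 8, taking $q=\lceil1296n\ln(4N)/\gamma\rceil$.

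That lemma uses only (4) at the current point $\theta$, and we must check that (4) can be met. The labels of each distribution $D$ that arises lie in a set of diameter at most $6\sqrt n\,r$. There are two cases.

- If $\sigma(D)\ge r/2$, then $D$ is spread. So some $m$-tuple of training examples makes the weak learner satisfy (2), and we use that tuple.
- Otherwise, some training label is within $\sigma(D)$ of $\mathrm E_Dy$. As a constant prediction, it has error at most $2\sigma^2(D)<r^2/2$. Since $\|\theta-y\|\ge r$ on the scope, it satisfies (4).

Each trained test therefore errs on no training example.

We now apply the compression argument of Littlestone and Warmuth [16] to each test separately. Its vote is determined by a list of $b=O(\gamma^{-(n+1)/2}\ln N)$ items. Each item is an $m$-tuple of training examples, a single example, or a mark for a group of zero weight. In terms of indices, there are at most $(3N^m)^b$ such lists. For a fixed list, the vote is independent of the remaining examples, of which there are at least $N-bm$. So the probability that the trained test has true error above $t$ is at most $(3N^m)^be^{-t(N-bm)}$. Its expected true error is thus $O(bm\ln N/N)$, a bound that is trivial if $bm>N/2$.

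By Lemma 5, the expected squared error is

$$O\Big(r_\ell^2+\frac{m\gamma^{-(n+1)/2}\ln^2N}N\sum_{j<\ell}r_j^{2-n}\Big).$$

Take $r_\ell^2$ to be a small constant multiple of $\epsilon$. The sum is then $O(1)$ for $n=1$, $O(\ln(1/\epsilon))$ for $n=2$, and $O(\epsilon^{1-n/2})$ for $n\ge3$. This proves the upper bound.

*Lower bound.* Put $m'=\lfloor m/2\rfloor$ and $d=\lfloor m'/(2304n\gamma)\rfloor$. For large $C_n$, we have $m'\ge1/\gamma$, $d\ge2$ and $d=\Omega(m/\gamma)$. Take the $M$ segments of Lemma 9, with $4\gamma$ in place of $\gamma$. The domain has $d$ points for each segment. The class $\mathcal F$ consists of all functions that label each point by an endpoint of its segment.

The weak learner lets $\theta$ be the average of its first $m'$ labels. On points of ordinary segments it predicts $\theta'$. On a point of the exceptional segment, it predicts the true label if the point occurs among the next $m'$ examples, and it predicts $\theta$ otherwise.

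Let $D$ be spread, write $\sigma=\sigma(D)$, and condition on $\theta$. Put $A=\mathrm E_D\|\theta-y\|^2\ge\sigma^2$. A point of mass at least $8\gamma/m'$ is seen with probability at least $1-e^{-8\gamma}\ge4\gamma$. So the expected loss is at most $(1-4\gamma)\|\theta-y\|^2$ at every point, except for the lighter points of the exceptional segment. At those points it is at most $\|\theta-y\|^2$.

Since $\theta$ is in the convex hull of the labels, the lighter points contribute at most

$$d\cdot\frac{8\gamma}{m'}\cdot144n\sigma^2\le\frac{\sigma^2}2$$

to $A$. The expected loss is therefore at most $A-4\gamma(A-\sigma^2/2)\le A-2\gamma\sigma^2$. Averaging over $\theta$ gives $\mathrm EA=(1+1/m')\sigma^2\le(1+\gamma)\sigma^2$. Hence this is a $(\gamma,m)$-weak learner.

Now choose the target uniformly from $\mathcal F$. Any algorithm has expected squared error at least $r^2/4$ on a point it has not seen. With $r=4\sqrt\epsilon$ and the uniform distribution on the domain, a sample of size at most $Md/2$ leaves error at least $2\epsilon$. So $N^*=\Omega(m\gamma^{-(n+1)/2}\epsilon^{-n/2})$, as required for $n\ge2$.

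For $n=1$, take $r=1$. Spread mass $16\epsilon$ evenly over $d-1$ points, and put the rest on one more point. If $N\le(d-1)/(32\epsilon)$, each of the $d-1$ points is unseen with probability at least $1/2$. The error is again at least $2\epsilon$, so $N^*=\Omega(m/(\gamma\epsilon))$. ∎

Thus, for one or two outputs, beating the constant predictor implies learning at the rate $\tilde O(1/N)$. For $n\ge3$ outputs it implies the rate $\tilde O(N^{-2/n})$, and no algorithm can guarantee a better exponent.

## A Proof of the lower bounds in Theorems 3 and 4

We first construct a weak learner that keeps all promises at once, starting from predictions that keep one promise each.

Fix $\zeta\in(0,1)$ and let $\beta=\min_{c,y}|c(z_y,y)|>0$. Let $\mathcal C_\zeta\subseteq\mathcal C$ be a finite set that comes within $\zeta\beta$ of every promise in the supremum norm.

**Lemma 13** *Let a type $s$ and a label $y$ have a joint distribution with finite support. For each $s$, $y$ and $c\in\mathcal C_\zeta$, let $Q_{s,c,y}$ be allowed for $(c,y)$. Then there are a distribution $P$ and a weak learner obeying (1) such that, for every deterministic booster, $(y,h_1(x),\dots,h_T(x))$ is distributed as follows.*

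1. *Promises $c_1,\dots,c_T\in\mathcal C_\zeta$ are drawn independently of $(s,y)$, from a law that may depend on the booster.*
2. *Given these promises and $(s,y)$, the values $h_t(x)$ are independent, with laws*
$$Q'_{s,c_t,y}=(1-\zeta)\,Q_{s,c_t,y}+\zeta\,\delta_{z_y}.$$

**Proof:** Let $x=(s,y,u)$ as in Lemma 10. Under $Q'_{s,c,y}$, the mean of $c(\cdot,y)$ is at most $-\zeta\beta$. So this distribution is allowed for every promise within $\zeta\beta$ of $c$.

Given $D_t$, consider the payoff

$$A(c,c')=\mathrm E_{D_t}\,\mathrm E_{z\sim Q'_{s,c,y}}\,c'(z,y),\qquad c\in\mathcal C_\zeta,\ c'\in\mathcal C.$$

It is linear in $c'$, and for every $c'$ some $c$ makes it nonpositive. By the minimax theorem, some distribution $\pi_t$ on $\mathcal C_\zeta$ satisfies $\sum_c\pi_t(c)A(c,c')\le0$ for all $c'\in\mathcal C$. The weak learner uses Lemma 10 to realize the laws $\sum_c\pi_t(c)Q'_{s,c,y}$, and so it obeys (1).

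For a deterministic booster, $\pi_1,\dots,\pi_T$ are fixed. Drawing each $c_t$ independently from $\pi_t$ gives the stated description. ∎

The distribution and weak learner do not depend on the booster. Bounds derived from the lemma therefore extend to randomized boosters by averaging.

**Proof of the lower bounds in Theorem 3:** Consider the finite game with payoff $I(c,\mu)$, where $c\in\mathcal C_\zeta$ and $\mu$ is a vertex of $\mathcal M$. Its value is at most $J$. So some distribution $\nu$ on the vertices satisfies $\mathrm E_{\mu\sim\nu}I(c,\mu)\le J$ for all $c\in\mathcal C_\zeta$.

Let the type be $\mu\sim\nu$, and draw $y\sim\mu$. Let $R_{\mu,c}$ attain $I(c,\mu)$, let $Q_{\mu,c,y}$ attain $G_{c,y}(R_{\mu,c})$, and apply Lemma 13.

Condition on $\mu$, $y$ and the promises. Let $d_y$ be the total variation distance between the law of the predictions and $\prod_tR_{\mu,c_t}$. Total variation is at most $\sqrt{1-\mathrm{BC}^2}$, and $\mathrm{BC}$ is multiplicative over products. Therefore

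$$d_y\le T\zeta+\Big(\sum_tG_{c_t,y}(R_{\mu,c_t})\Big)^{1/2}.$$

The promises are independent of $(\mu,y)$, so Jensen's inequality gives $\mathrm E\,d_y\le T\zeta+\sqrt{TJ}$.

In case (a), predictions drawn from $\prod_tR_{\mu,c_t}$ would be independent of $y$ given $\mu$. Any rule applied to them would have loss at least $V(\mu)\ge v$. The actual loss is thus at least $v-\mathrm E\,d_y$.

In case (b), each vertex is uniform on a pair $\{a,b\}$ at distance at least $r$. Every decision has average loss at least $(r/2)^p$ on this pair. The laws of the predictions under $a$ and $b$ share mass at least $1-d_a-d_b$. So the loss is at least $(r/2)^p(1-2\,\mathrm E\,d_y)$.

Letting $\zeta\to0$ completes both cases. ∎

**Proof of the lower bound in Theorem 4:** The type will be a guess of how often each promise occurs. Let $s=(s_c)_{c\in\mathcal C_\zeta}$ be uniform over the nonnegative integer vectors with sum $T$. There are at most $(T+1)^{|\mathcal C_\zeta|}$ such vectors.

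Applying the definition of $E^*$ to $\pi=s/T$, choose a conflict $L_s$ and distributions $R_{s,c}$ such that

$$\sum_cs_c\,K_{c,y}(R_{s,c})\le TE^*+1\qquad\text{for all }y\in L_s.$$

Draw $y$ uniformly from $L_s$. Take $Q_{s,c,y}\ge R_{s,c}/g_{s,c,y}$ from the last part of Lemma 2, and apply Lemma 13.

With probability at least $(T+1)^{-|\mathcal C_\zeta|}$, the type $s$ equals the vector of counts of $c_1,\dots,c_T$. Condition on any such type and sequence of promises, and put $R=\prod_tR_{s,c_t}$.

Each function $g=g_{s,c,y}$ satisfies $g\le1+\Xi$ and $\mathrm E_{R_{s,c}}[1/g]\le1$. Since $\ln^2g\le1/g$ when $g\le1$, the second moment of $\ln g$ is at most $\kappa=1+\ln^2(1+\Xi)$. By Chebyshev's inequality and a union bound, a set of sequences $(z_1,\dots,z_T)$ of $R$-probability at least $1/2$ satisfies

$$\sum_t\ln g_{s,c_t,y}(z_t)\le TE^*+1+\sqrt{2k\kappa T}\qquad\text{for all }y\in L_s.$$

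On this set, under every label of $L_s$, the law of the predictions is at least

$$(1-\zeta)^T\exp\big(-TE^*-1-\sqrt{2k\kappa T}\big)\,R.$$

Let $v_0$ be the least Bayes risk of a uniform prior on a conflict. It is positive because $\Delta$ and $Y$ are finite. Every decision has average loss at least $v_0$ on $L_s$, so

$$\mathrm{err}_T\ge\frac{v_0}2\,(T+1)^{-|\mathcal C_\zeta|}\,(1-\zeta)^T\exp\big(-TE^*-1-\sqrt{2k\kappa T}\big).$$

Hence $\limsup-\frac1T\ln\mathrm{err}_T\le E^*-\ln(1-\zeta)$. Letting $\zeta\to0$ proves the theorem. ∎
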